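# One Regulation Error Can Require $m-1$ Internal Model Channels: Limits of Postprocessing Regulators with Linear Stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The postprocessing regulator of Bin and Marconi uses one internal model chain per regulation error and leaves the other measurements to a static linear stabilizer. We show that this structure can make asymptotic regulation impossible. For every $m\ge3$ we construct a polynomial system with $m$ inputs, $m$ measurements and one error that satisfies all their assumptions. For any static linear stabilizer, no signal entering through at most $m-2$ input directions achieves asymptotic regulation, even if it is computed with full knowledge of the exosystem state. With $m-1$ chains, the same regulator structure achieves it. With fewer chains, the optimal error for this system is $\exp(-\Theta(\Lambda))$, where $\Lambda$ is the stabilizer bandwidth, and an internal model of fixed order attains this rate. For at most $m-3$ directions, the obstruction extends to smooth dynamic stabilizers whose closed loop has finite asymptotic gain.

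## I. Introduction

In linear output regulation, the number of internal models is set by the number of regulation errors. One copy of the exosystem per error suffices, however many inputs and measurements are used for stabilization [2], [3]. The classical nonlinear designs [4], [5] were developed for plants with one input and one error. Measurements that do not vanish at the steady state have been accommodated by adding redundant internal models [6].

Bin and Marconi [1] proposed a postprocessing regulator that avoids this redundancy. Its internal model has one chain of integrators per error, and the first state of each chain enters a linear high-gain stabilizer. They bound the asymptotic error by a multiple of the mismatch between the internal model and the ideal steady state. However, that steady state depends on the stabilizer, whose gains depend in turn on the internal model. This circularity is the *chicken-egg dilemma* [7]. It leaves open whether the mismatch can always be made zero. Adaptive internal models and more general stabilizers are suggested in [1] as next steps, and an adaptive design is developed in [8].

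Earlier negative results do not settle this question. The impossibility theorem of [9] concerns robustness to arbitrary small continuous perturbations. That of [10] concerns linear finite-dimensional internal models. The bounds of [11], [12] concern the order of smooth local regulators. Closest to our work, Laakkonen and Paunonen [13] bound the rank of a linear internal model in terms of the open-loop transfer matrices of a family of plants. Such a test detects nothing in our example, where the transfer function from the first input to the error has no finite zeros.

In this paper we show that the dilemma can have no solution, and we determine what this costs. For one polynomial system with $m\ge3$ inputs and a scalar error, we prove the following.

- With a static linear stabilizer, the internal model must act in at least $m-1$ input directions (Theorem 1). It may be nonlinear, adaptive, infinite-dimensional or noncausal.
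- For $m\ge4$, a smooth dynamic stabilizer with finite closed-loop gain can save at most one direction (Theorem 2).
- The regulator of [1] with $m-1$ chains achieves asymptotic regulation. With a single chain it achieves an exponentially small error, which is optimal up to the constant in the exponent (Theorem 3).

It is classical that squaring down a plant creates transmission zeros; see, e.g., [14]. We show that one admissible compact family of high-frequency matrices forces such a zero onto the imaginary axis for every stabilizing choice of the gains. A harmonic of the disturbance then resonates with it.

Several tools come from elsewhere. Splitting a complex interpolation condition into two real ones is familiar from the real stability radius [15]. The upper bound uses the high-gain internal model of [4], [1], a Noetherian argument common in observability theory [16], optimal truncation as in averaging [17], and McShane's extension formula [18].

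*Notation.* Norms are Euclidean or induced, and $|\mathcal S|:=\sup_{A\in\mathcal S}|A|$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We set $\iota:=(1,0,\dots,0)\in\mathbb R^{1\times m}$ and $J:=\operatorname{col}(0,I_{m-1})$, so that $AJ$ is $A$ without its first column. We let
$$\mathcal U:=\{A\in\mathbb R^{m\times m}:\ -A\text{ is Hurwitz},\ (A^{-1})_{11}>0\}.$$
This set is open. If $-A$ is Hurwitz, the second condition is equivalent to $\det(J^\top AJ)>0$.

## II. The Framework

Given a compact set $\mathcal S\subset\mathcal U$, consider the plant
$$\ddot y=B\big(u-c(w)\big),\qquad e=y_1,\qquad c(w)=\theta\operatorname{Re}\psi, \tag{1}$$
with $y,u\in\mathbb R^m$ and state $x=(y,\dot y)$. The exosystem has state $w=(B,\theta,\Omega,\psi)\in\mathbb R^{m\times m}\times\mathbb R^m\times\mathbb R\times\mathbb C$ and dynamics
$$\dot B=0,\qquad\dot\theta=0,\qquad\dot\Omega=0,\qquad\dot\psi=i\Omega\psi(1+\psi). \tag{2}$$
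It evolves in the compact set
$$W:=\{w:\ B^{-1}\in\mathcal S,\ |\theta|\le1,\ 0\le\Omega\le1,\ 2|\psi|=|1+\psi|\}.$$
In real coordinates, (1)–(2) is polynomial. Throughout, $A:=B^{-1}$.

The variable $\psi/(1+\psi)$ rotates with angular velocity $\Omega$. Hence $W$ is invariant, and $\psi(0)=1$ gives
$$c(w(t))=\theta\sum_{n\ge1}2^{-n}\cos(n\Omega t). \tag{3}$$

The system has the normal form of [1], with $\xi=y$, $\zeta=\dot y$ and auxiliary measurements $y_2,\dots,y_m$. It satisfies the four assumptions of [1] with $\mathcal L=I$:

1. The minimum-phase assumption holds because $x=(\xi,\zeta)$.
2. The solution $\mathcal P$ of $B^\top\mathcal P+\mathcal PB=I$ is positive definite and smooth near $W$, and it does not depend on $x$. A cutoff extends it to all $w$.
3. The data are smooth.
4. The error block $B_{11}$ of $B\mathcal L$ has a positive lower bound on $W$.

For $1\le k\le m$, let $E:=\operatorname{col}(I_k,0)\in\mathbb R^{m\times k}$. A *regulator with $k$ chains* has states $\eta_1,\dots,\eta_d\in\mathbb R^k$ and equations
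$$\begin{aligned}\dot\eta&=\operatorname{col}\big(\eta_2,\dots,\eta_d,\phi(\eta)\big)+GE^\top y,\\ u&=-K_0y-K_1\dot y+R\eta_1,\end{aligned} \tag{4}$$
where $\phi$ is Lipschitz and $\phi(0)=0$. For $k=1$ this is the regulator of [1]. For $k>1$, it treats $k-1$ auxiliary measurements as additional errors. We define the *bandwidth* of the stabilizer as
$$\Lambda:=|K_1|+|K_0|^{1/2}.$$

## III. Limits of Postprocessing Regulators

### A. Static Stabilizers

In the first result, the output of the internal model is replaced by an arbitrary signal $v$.

**Theorem 1.** *Let $m\ge3$. There is a compact set $\mathcal S_0\subset\mathcal U$ such that the following holds whenever $\mathcal S\supset\mathcal S_0$. Consider*
$$u=-K_0y-K_1\dot y+Rv, \tag{5}$$
*with any real matrices $K_0,K_1,R$ such that $\operatorname{rank}R\le m-2$. Let $X\subset\mathbb R^{2m}$ be open and nonempty. Then there is an initial condition in $W\times X$ from which, for every locally integrable $v$, either $x$ is unbounded, or $\Lambda>0$ and*
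$$\limsup_{t\to\infty}|e(t)|\ge\frac{2^{-\Lambda}}{6(1+|\mathcal S|)\Lambda^2}. \tag{6}$$

The initial condition is chosen before $v$. Thus no choice of $d$, $\phi$, $G$, $\mathcal L$ and the gains makes the regulator of [1] asymptotic for this system. Adapting $\phi$ online does not help either.

### B. Dynamic Stabilizers

Consider now a finite-dimensional stabilizer
$$\dot\chi=f_c(\chi,x,v),\qquad u=h_c(\chi,x,v), \tag{7}$$
where $f_c,h_c$ are $\mathcal C^1$ and vanish at the origin. Write its linearization at the origin as $u=-K(s)y+R(s)v$. Both $K(s)/s$ and $R(s)$ are proper.

We define the number of *input directions* of $v$ as the generic rank, for $\omega>0$, of the real matrix $[\operatorname{Re}R(i\omega)\ \ \operatorname{Im}R(i\omega)]$. This number equals $\operatorname{rank}R$ for (5), and it never exceeds $2\dim v$.

**Theorem 2.** *Let $m\ge4$. The set $\mathcal S_0$ can be chosen so that the following also holds whenever $\mathcal S\supset\mathcal S_0$. Let $v$ have at most $m-3$ input directions in (7). For each $w(0)\in W$, select a locally bounded input $v$ and a complete solution of (1), (2), (7). Suppose that*
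$$\limsup_{t\to\infty}|(x(t),\chi(t),v(t))|\le C|\theta|, \tag{8}$$
*with $C$ independent of $w(0)$. Then $e$ fails to converge to zero along at least one of these solutions. If (7) is linear, the right-hand side of (8) may be replaced by $C$.*

### C. Attainable Performance

**Theorem 3.** *Let $m\ge2$, let $\mathcal S\subset\mathcal U$ be compact, and let $1\le k\le m$. There are $d\ge2$, a matrix $G$, $\kappa\in(0,1]$ and $L_\phi,\ell^\star,C>0$ with the following property. For each $\ell\ge\ell^\star$, set*
$$K_0=\kappa\ell^2I,\qquad K_1=\ell I,\qquad R=-\kappa\ell^2E.$$
*Then there is an $L_\phi$-Lipschitz function $\phi$, with $\phi(0)=0$, such that every solution of (1), (2), (4) with $w(0)\in W$ is bounded and satisfies*
$$\limsup_{t\to\infty}|e(t)|\le C\exp(-\ell/C).$$
*If $k\ge m-1$, then $e$ converges to zero exponentially.*

The function $\phi$ depends on $\ell$, but its order and Lipschitz constant do not. Uniformity of this kind is assumed in [8, A3]. For (1)–(2) it follows from the polynomial structure.

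Fix a nonempty open set $X$. Consider the regulators (4) with $k$ chains and bandwidth at most $\Lambda$ whose solutions from $W\times X\times\{0\}$ are all bounded. Let $\mathcal E_k(\Lambda)$ be the infimum, over these regulators, of the worst value of $\limsup|e|$ along those solutions. The gains in Theorem 3 have bandwidth at most $2\ell$, so Theorems 1 and 3 give the following.

**Corollary 1.** *Let $m\ge3$ and $\mathcal S\supset\mathcal S_0$. There is $C>0$ such that, for all large $\Lambda$,*
$$\exp(-\Lambda)\le\mathcal E_k(\Lambda)\le\exp(-\Lambda/C)\quad\text{if }1\le k\le m-2,$$
*while $\mathcal E_k(\Lambda)=0$, and the infimum is attained, if $k\ge m-1$.*

**Remark 1.** The lower bounds count input directions. They do not exclude a single signal generator whose output is connected to $m-1$ or more inputs.

## IV. Example

The set $\mathcal S_0$ comes from a compactness argument. For the gains constructed in [1] with $\mathcal L=I$, an explicit segment suffices. Let $m=3$ and
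$$A(\rho):=\begin{pmatrix}3&1&0\\-2&0&-1\\2&1&0\end{pmatrix}+\rho I,\qquad0\le\rho\le1.$$
All eigenvalues of $A(\rho)$ equal $1+\rho$, and $(A(\rho)^{-1})_{11}=(1+\rho^2)/(1+\rho)^3$. Hence $A(\rho)\in\mathcal U$.

With the two auxiliary outputs grouped together, the design of [1] gives
$$u_j=-\ell(\dot y_j+k_ay_j),\qquad j=2,3,$$
where $0<k_a\le\ell$ for large $\ell$. We allow $u_1$ to be arbitrary.

Take $\rho=k_a/\ell$ and $\theta=(0,1,0)^\top$, and let $z:=y_2+iy_3$. The last two rows of $A\ddot y=u-c$ give
$$(\rho+i)\ddot z+\ell\dot z+\rho\ell^2z=(2-2i)\ddot e-\operatorname{Re}\psi.$$
The operator on the left annihilates $\exp(i\ell t)$. Choose $\psi(0)=1$ and $\Omega=\ell/\lceil\ell\rceil$, so that (3) has a harmonic at frequency $\ell$. If $x$ is bounded, multiplying by $\exp(-i\ell t)$ and averaging gives
$$\limsup_{t\to\infty}|e(t)|\ge\frac{2^{-\lceil\ell\rceil}}{4\sqrt2\,\ell^2}.$$

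Raising the gain moves the resonance to a higher harmonic without removing it. The assumptions of [1] permit this because they constrain the determinant of $J^\top AJ$, but not the real parts of its eigenvalues.

## V. Proofs

We use two conventions in the lower bounds. First, $\mathcal S_1\subset\mathcal S_2\subset\cdots$ are compact subsets of $\mathcal U$ whose interiors cover $\mathcal U$. Thus $A_n\to A\in\mathcal U$ implies $A_n\in\mathcal S_n$ for large $n$.

Second, for a fixed $\omega>0$ and a bounded signal $f$, we write
$$\hat f:=\lim_{j\to\infty}\frac1{T_j}\int_0^{T_j}f(t)\exp(-i\omega t)\,dt.$$
Here $T_j\to\infty$ is chosen so that the finitely many limits in use exist. Then $|\hat f|\le\limsup|f|$. If $f$ is also locally absolutely continuous, the mean of $\dot f$ is $i\omega\hat f$.

Choosing $\psi(0)=1$ and $\Omega=\omega/\lceil\omega\rceil$ in (3) gives $\hat c=2^{-\lceil\omega\rceil-1}\theta$. Given a complex unit row $\alpha$, take $\theta^\top$ parallel to the longer of $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$. Then $|\alpha\theta|\ge|\theta|/\sqrt2$, so
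$$|\alpha\hat c|\ge2^{-\omega}|\theta|/6. \tag{9}$$

### A. Proof of Theorem 1

We need two lemmas, proved in the Appendix. In both, $m\ge3$ and $N_n\to N$ are real $2\times m$ matrices with orthonormal rows.

**Lemma 1.** *Let $F_n\in\mathbb C^{2\times(m-1)}$ converge to $\lambda NJ$, where $\lambda\in\mathbb C\setminus\{0\}$. Along a subsequence, there are real matrices $A_n\to A\in\mathcal U$ with $\operatorname{rank}(N_nA_nJ-F_n)<2$.*

**Lemma 2.** *Let $F_n\in\mathbb R^{2\times m}$ satisfy $\sigma_2(F_n)\in[1/2,1]$. Along a subsequence, either $F_n\to\lambda N$ for some real $\lambda$, or there are real matrices $A_n\to A\in\mathcal U$ with $\operatorname{rank}(N_nA_n-F_n)<2$.*

*Construction of $\mathcal S_0$.* Let $N\in\mathbb R^{2\times m}$ have orthonormal rows. Let $P(s)=P_0+sP_1$, with $P_0,P_1\in\mathbb R^{2\times m}$ and $\operatorname{rank}P_0=2$. The function
$$r(s):=\sigma_2(P(s))/s^2,\qquad s>0,$$
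tends to $\infty$ at zero and to $0$ at infinity. Let $\omega$ be the largest solution of $r(\omega)=1$. Since $\omega^2\le|P_0|+\omega|P_1|$,
$$0<\omega\le|P_1|+|P_0|^{1/2}. \tag{10}$$

We claim that there is a compact $\mathcal S_0\subset\mathcal U$ such that, for every such $(N,P)$, some $A\in\mathcal S_0$ satisfies one of the conditions
$$\operatorname{rank}\big(s^2NA+P(s)\big)<2\quad\text{for some }s>0, \tag{11}$$
$$\operatorname{rank}\big((P(i\omega)-\omega^2NA)J\big)<2. \tag{12}$$

Suppose not, and let $(N_n,P^n)$ be a counterexample for $\mathcal S_n$. Replacing $(P_0,P_1)$ by $(P_0/\omega^2,P_1/\omega)$, we may assume that $\omega=1$ for each $n$. Thus $r_n(1)=1$ and $r_n(2)<1$. Choose $s_n>1$ with $r_n(s_n)=1/2$.

Pass to a subsequence with $N_n\to N$. Apply Lemma 2 to $-P^n(1)$ and then to $-P^n(s_n)/s_n^2$. Since (11) fails on $\mathcal S_n$, along a further subsequence
$$P^n(1)\to\lambda N,\qquad P^n(s_n)/s_n^2\to\lambda'N,\qquad|\lambda|=1,\quad|\lambda'|=1/2.$$

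We may also assume that $s_n$ converges in $[1,\infty]$. Observe that
$$P^n_1=\frac{P^n(s_n)-P^n(1)}{s_n-1}.$$
If $s_n\to1$ or $s_n\to\infty$, this gives $P^n_1=t_n(N+o(1))$ with $|t_n|\to\infty$. Then $r_n(2)=\sigma_2(P^n(1)+P^n_1)/4\to\infty$, which is impossible.

Hence the limit of $s_n$ lies in $(1,\infty)$. It follows that $P^n_j\to\lambda_jN$ for $j=0,1$, with real $\lambda_j$ and $\lambda_0+\lambda_1=\lambda\ne0$. Therefore
$$P^n(i)J\to(\lambda_0+i\lambda_1)NJ,\qquad\lambda_0+i\lambda_1\ne0.$$
By Lemma 1, condition (12) holds for some $A_n\in\mathcal S_n$. This contradiction proves the claim.

*Closed-loop trajectories.* Given (5), choose $N$ with two orthonormal rows and $NR=0$. Set $P_j:=NK_j$. For every $v$,
$$N(A\ddot y+K_1\dot y+K_0y)=-Nc. \tag{13}$$
There are three cases. In each, $\alpha$ is a unit row in the complex row space of $N$.

If $\operatorname{rank}P_0<2$, choose a real $\alpha$ with $\alpha K_0=0$. Take $\Omega=0$, $\psi=1$ and $\theta=\alpha^\top$. By (13), the derivative of $\alpha(A\dot y+K_1y)$ equals $-1$. Hence $x$ is unbounded.

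If (11) holds, choose a real $\alpha$ with $\alpha(s^2A+sK_1+K_0)=0$, and take $\theta=0$. Then
$$z:=\alpha A\dot y+\alpha(sA+K_1)y$$
satisfies $\dot z=sz$. Since $\alpha A\ne0$, some $x(0)\in X$ gives $z(0)\ne0$. Again $x$ is unbounded.

If (12) holds, choose $\alpha$ such that
$$\alpha(K_0+i\omega K_1-\omega^2A)=\beta\iota$$
for some $\beta\in\mathbb C$. By (10), $\omega\le\Lambda$, and hence $|\beta|\le(1+|\mathcal S|)\Lambda^2$. Choose the disturbance as in (9), with $|\theta|=1$. If $x$ is bounded, averaging (13) gives $\beta\hat e=-\alpha\hat c$. This proves (6). ∎

### B. Proof of Theorem 2

The following lemma is proved in the Appendix.

**Lemma 3.** *Let $m\ge4$. There is a compact $\mathcal S'\subset\mathcal U$ with the following property. Let $\Pi\in\mathbb R^{m\times m}$ be an orthogonal projection of rank at least three. Let $F=\Pi F\in\mathbb C^{m\times(m-1)}$ satisfy $\sigma_2(F)\in[1/2,1]$. Then $\alpha AJ=\alpha F$ for some $A\in\mathcal S'$ and some complex unit row $\alpha=\alpha\Pi$.*

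Enlarge $\mathcal S_0$ to contain $\mathcal S'$. Exclude the finitely many $\omega>0$ at which $i\omega$ is an eigenvalue of $\partial_\chi f_c(0)$, or at which $[\operatorname{Re}R(i\omega)\ \ \operatorname{Im}R(i\omega)]$ has less than its generic rank. For the remaining $\omega$, let $\Pi(\omega)$ project onto the left kernel of that matrix. It is rational in $\omega$ and has rank at least three. Set
$$F(\omega):=\Pi(\omega)K(i\omega)J/\omega^2.$$

Fix such an $\omega$ and a unit row $\alpha=\alpha\Pi(\omega)$. By (8), the nonlinear remainders in (7) have means of size $o(|\theta|)$ as $\theta\to0$. Averaging (1) and (7) and eliminating $\hat\chi$ gives
$$\alpha\big(K(i\omega)-\omega^2A\big)\hat y=-\alpha\hat c+o(|\theta|). \tag{14}$$

Near any positive frequency $\omega_0$, the norm of a nonzero rational matrix is an integer power of $|\omega-\omega_0|$ times a positive continuous function. Since $\sigma_2(F)=|\wedge^2F|/|F|$, the function $\sigma_2(F(\omega))$ either vanishes identically or extends continuously from $(0,\infty)$ into $[0,\infty]$. It tends to zero as $\omega\to\infty$. Hence at least one of the following cases occurs.

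*Case 1: $\sigma_2(F(\omega))\in[1/2,1]$ at a nonexcluded frequency.* Take $A$ and $\alpha$ from Lemma 3. The left-hand side of (14) is then a fixed multiple of $\hat e$. By (9), $\hat e\ne0$ for small $\theta\ne0$ of the appropriate direction.

*Case 2: $\sigma_2(F(\omega))<1$ at every nonexcluded frequency.* The complex row space of $\Pi(\omega)$ has a subspace of dimension at least two on which $|\alpha F(\omega)|\le|\alpha|$. Choose a unit row in this subspace with $\alpha K(i\omega)\iota^\top=0$. Then $|\alpha K(i\omega)|\le\omega^2$. By (8), (9) and (14),
$$2^{-\omega}|\theta|/6\le C(1+|\mathcal S|)\omega^2|\theta|+o(|\theta|).$$
Taking first $\omega$ and then $|\theta|$ small gives a contradiction.

If (7) is linear, the remainder in (14) is zero. Both cases then apply with $|\theta|=1$. ∎

### C. Proof of Theorem 3

Let $D:=d/dt$ and $\epsilon:=1/\ell$. For $w\in W$, let $c_w(t)$, $t\in\mathbb R$, be the disturbance generated from $w$. For a scalar function $f$, write $\mathbf jf:=(f,\dot f,\dots,f^{(d-1)})$. Constants denoted by $C$ may change from line to line. They do not depend on $\ell$ or on the points of $W$.

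The order $d$ is fixed by the next lemma, proved in the Appendix.

**Lemma 4.** *There are $d\ge2$ and $C>0$ such that $|c_w^{(j)}(t)|\le C^{j+1}j!$ for all $w\in W$, $j\ge0$ and $t\in\mathbb R$, and the following holds. For $w,w'\in W$ and arbitrary real rows $b_j,b_j'$, the function*
$$\gamma=\sum_{j=0}^{4m}\big(b_jc_w^{(j)}+b_j'c_{w'}^{(j)}\big)$$
*satisfies*
$$|\gamma^{(j)}(t)|\le C^{j+1}j!\exp(C|t|)\,|\mathbf j\gamma(0)|,\qquad j\ge0,\quad t\in\mathbb R. \tag{15}$$

*Step 1: a reference trajectory.* Choose $\kappa\in(0,1]$ with $4\kappa|\mathcal S|\le1$, and smaller than the real parts of all eigenvalues of all $A^{-1}$, $A\in\mathcal S$. Define
$$Z_A(p):=\kappa I+(Ap^2+pI)(I-EE^\top),$$
$$\Delta_A:=\det(Z_A/\kappa),\qquad Q_A:=\Delta_AZ_A^{-1}.$$
The polynomials $\Delta_A$ and $Q_A$ have degree at most $2m$ and uniformly bounded coefficients, and $\Delta_A(0)=1$. We construct $z_w$, with all derivatives bounded, such that
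$$Z_A(\epsilon D)z_w=c_w+\varrho_w,\qquad|\varrho_w(t)|\le C\mu. \tag{16}$$

Suppose first that $k\ge m-1$. If $k=m-1$, then $\Delta_A(p)=1+(p+A_{mm}p^2)/\kappa$. If $k=m$, then $\Delta_A=1$. By the choice of $\kappa$, in both cases
$$\Delta_A(p)=(1+\tau_1p)(1+\tau_2p),\qquad\tau_j\in\mathbb R,\quad|\tau_j|\le2/\kappa.$$
On functions with all derivatives bounded on $\mathbb R$, the operator $1+\epsilon\tau D$ is invertible for either sign of $\tau$:
$$(1+\epsilon\tau D)^{-1}f(t)=\int_0^\infty\exp(-r)f(t-\epsilon\tau r)\,dr. \tag{17}$$
Thus $z_w:=Q_A(\epsilon D)\Delta_A(\epsilon D)^{-1}c_w$ satisfies (16) with $\mu:=0$.

Suppose now that $k\le m-2$. Let $[\,\cdot\,]_n$ denote Taylor truncation at $p=0$, up to degree $n$. Set
$$z_w:=[Z_A^{-1}]_n(\epsilon D)c_w.$$
By Cauchy's estimates, the coefficients of degree $j$ of $Z_A^{-1}$ and of $1/(\Delta_A\Delta_{A'})$ are at most $C^{j+1}$, uniformly in $A,A'\in\mathcal S$. A bound of the same form, independent of $n$, holds after truncation and multiplication by polynomials of bounded degree with bounded coefficients.

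For $0\le l\le d$ and $j\ge1$, we have $(j+l)!\le2^{j+d}d!\,j^j$. By Lemma 4, there is therefore $C_1$ such that each of these coefficients $\beta_j$ satisfies
$$|\beta_j|\epsilon^j|c_w^{(j+l)}(t)|\le(C_1\epsilon j)^j,\qquad|\beta_j|\epsilon^j|\gamma^{(j+l)}(0)|\le(C_1\epsilon j)^j|\mathbf j\gamma(0)|. \tag{18}$$
Choose $n:=\lfloor\ell/(4C_1)\rfloor$ and $\mu:=2^{-n}$. For large $\ell$, we have $C_1\epsilon(n+4m)\le1/2$. The polynomial $Z_A[Z_A^{-1}]_n-I$ has only terms of degrees $n+1$ and $n+2$. Hence (16) follows from (18).

*Step 2: a uniform Lipschitz estimate.* Take $w,w'\in W$, with matrices $A,A'$. Let $\tilde z$ be a component of $z_w-z_{w'}$. Let $\gamma$ be the same component of
$$(\Delta_{A'}Q_A)(\epsilon D)c_w-(\Delta_AQ_{A'})(\epsilon D)c_{w'}.$$
Lemma 4 applies to $\gamma$, with constants independent of $\epsilon$. We claim that
$$|\tilde z^{(l)}(0)-\gamma^{(l)}(0)|\le C\epsilon|\mathbf j\gamma(0)|+C\mu,\qquad0\le l\le d. \tag{19}$$

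If $k\ge m-1$, then $\tilde z=(\Delta_A\Delta_{A'})(\epsilon D)^{-1}\gamma$. Apply (17) to the four factors and use (15) for $\gamma^{(l+1)}$. The left-hand side of (19) is at most
$$C\epsilon|\mathbf j\gamma(0)|\int_{[0,\infty)^4}|r|_1\exp\big(-(1-C\epsilon)|r|_1\big)\,dr,$$
where $|r|_1=r_1+\dots+r_4$. This proves (19) for small $\epsilon$.

If $k\le m-2$, write $1/(\Delta_A\Delta_{A'})=1+\sum_{j\ge1}\beta_jp^j$. The polynomial
$$[Z_A^{-1}]_n-[1/(\Delta_A\Delta_{A'})]_n\,\Delta_{A'}Q_A$$
has only terms of degrees $n+1,\dots,n+4m$. The same holds with $A$ and $A'$ exchanged. By (18),
$$\Big|\tilde z^{(l)}(0)-\gamma^{(l)}(0)-\sum_{j=1}^n\beta_j\epsilon^j\gamma^{(j+l)}(0)\Big|\le C\mu.$$
Since
$$\sum_{j=1}^n(C_1\epsilon j)^j\le C_1\epsilon\sum_{j\ge1}j2^{1-j}=4C_1\epsilon,$$
we again obtain (19).

For small $\epsilon$, (19) gives $|\mathbf j\gamma(0)|\le2|\mathbf j\tilde z(0)|+C\mu$. Combining this with (15) and (19) yields
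$$|\tilde z^{(d)}(0)|\le L|\mathbf j\tilde z(0)|+C\mu, \tag{20}$$
where $L$ does not depend on $\ell$.

*Step 3: the internal model.* Define
$$y^\star:=-\epsilon^2(I-EE^\top)z_w,\qquad\eta_j^\star:=-\epsilon^2E^\top z_w^{(j-1)}.$$
Set $T(w):=\eta^\star(0)$ and $H(w):=\dot\eta_d^\star(0)$. The construction commutes with time shifts, so $\eta^\star(t)=T(w(t))$ and $\dot\eta_d^\star(t)=H(w(t))$. For $j=1,\dots,k$, let
$$\bar\phi_j(\eta):=\inf_{w\in W}\big\{H_j(w)+L|\eta-T(w)|\big\}.$$
Each $\bar\phi_j$ is $L$-Lipschitz. By (20), $|\bar\phi(T(w))-H(w)|\le C\mu$.

Points with $\theta=0$ have $T=0$ and $H=0$, so $|\bar\phi(0)|\le C\mu$. Hence $\phi:=\bar\phi-\bar\phi(0)$ vanishes at zero, has Lipschitz constant $L_\phi:=\sqrt kL$, and satisfies
$$|\phi(\eta^\star(t))-\dot\eta_d^\star(t)|\le C\mu. \tag{21}$$

*Step 4: stability.* Let $\tilde y:=y-y^\star$ and $\tilde\eta:=\eta-\eta^\star$. By (16),
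$$A\ddot{\tilde y}+\ell\dot{\tilde y}+\kappa\ell^2(\tilde y+E\tilde\eta_1)=\varrho_w.$$
Thus $f=(f_1,f_2):=(\tilde y+E\tilde\eta_1,\ \epsilon\dot{\tilde y})$ satisfies
$$\dot f=\ell M_Bf+\operatorname{col}(E\dot{\tilde\eta}_1,\ \epsilon B\varrho_w),\qquad M_B:=\begin{pmatrix}0&I\\-\kappa B&-B\end{pmatrix}.$$

The matrix $M_B$ is Hurwitz. Indeed, each of its eigenvalues $\lambda$ is nonzero and solves $\lambda^2+\beta(\lambda+\kappa)=0$ for an eigenvalue $\beta$ of $B$. If $\operatorname{Re}\lambda\ge0$, then $|\lambda|\ge|\beta|$, and
$$\operatorname{Re}(1/\beta)=-\operatorname{Re}(1/\lambda+\kappa/\lambda^2)\le\kappa/|\beta|^2.$$
This contradicts $\kappa<\operatorname{Re}\beta$.

Choose a Hurwitz polynomial $s^d+h_1s^{d-1}+\dots+h_d$. Set $G:=\operatorname{col}(gh_1I,\dots,g^dh_dI)$ and $\nu_j:=g^{1-j}\tilde\eta_j$, with $g\ge1$. Since $E^\top y=E^\top f_1-\nu_1$, (21) gives
$$\dot\nu=gM\nu+g\operatorname{col}(h_1I,\dots,h_dI)E^\top f_1+\delta,\qquad|\delta|\le L_\phi|\nu|+C\mu.$$
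Here $M$ is the Hurwitz block companion matrix of the chosen polynomial.

Let $P$ and $P_B$ solve $M^\top P+PM=-I$ and $M_B^\top P_B+P_BM_B=-I$. By compactness, $P_B$ and $P_B^{-1}$ are uniformly bounded. Fix $g:=1+2|P|L_\phi$, which does not depend on $\ell$. Since $d\ge2$, we have $|\dot{\tilde\eta}_1|\le C(|f|+|\nu|)$. Hence $V:=f^\top P_Bf+\nu^\top P\nu$ satisfies
$$\dot V\le-(\ell-C)|f|^2-|\nu|^2+C|f||\nu|+C\mu(|f|+|\nu|).$$
For large $\ell$ this gives $\dot V\le-V/C+C\mu^2$. All solutions are therefore bounded, and $\limsup|E^\top y|\le C\mu$. If $\mu=0$, the convergence is exponential. ∎

## VI. Conclusion

Under the assumptions of [1], approximate regulation cannot in general be upgraded to asymptotic regulation by improving the internal model. For system (1)–(2) with $\mathcal S\supset\mathcal S_0$, a regulator of the form (4) can leave one auxiliary measurement without an internal model chain, but not two. With fewer than $m-1$ chains, the optimal error is positive and exponentially small in the bandwidth.

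We have not determined the constant in that exponent, or whether a dynamic stabilizer can succeed with exactly $m-2$ input directions.

## Appendix

### A. A Completion Lemma

Let $a\in\mathbb R^{2\times m}$ have rank two, and let $b\in\mathbb R^{2\times(m-1)}$. Denote their rows by $a_1,a_2$ and $b_1,b_2$. Call $(a,b)$ *completable* if $aAJ=b$ for some $A\in\mathcal U$.

If $(a,b)$ is completable and $(a^n,b^n)\to(a,b)$, then, with $^+$ denoting the pseudoinverse,
$$A_n:=A+(a^n)^+(b^n-a^nAJ)J^\top \tag{22}$$
converges to $A$ and satisfies $a^nA_nJ=b^n$ for large $n$.

**Lemma 5.** *Let $m\ge3$. The pair $(a,b)$ is completable in either of the following cases.*

*(i) The matrix $b$ has rank two and is not a real multiple of $aJ$. If $m=3$ and $a\iota^\top=0$, we also require $\det(aJ)\det b>0$.*

*(ii) $a_1=\iota$, $b_1=0$, and $b_2$ is not a nonpositive multiple of $a_2J$.*

*Proof.* (i) Let $\mathcal X$ be the affine space of real $m\times(m-1)$ matrices $\Gamma$ with $a\Gamma=b$.

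We first find $\Gamma\in\mathcal X$ with $\det(J^\top\Gamma)>0$. As a map on rows, $J^\top\Gamma$ is the restriction of $\Gamma$ to $\iota^\perp$. The constraint prescribes this restriction only on the intersection of $\iota^\perp$ with the row space of $a$, where it is injective. If the intersection is a proper subspace of $\iota^\perp$, we can extend with positive determinant. Otherwise $m=3$ and $a\iota^\top=0$. Then $(aJ)(J^\top\Gamma)=b$, and the sign is given by the hypothesis.

Next we show that, on a dense subset of $\mathcal X$,
$$\operatorname{rank}(\Gamma-\lambda J)=m-1\quad\text{for all }\lambda\in\mathbb C. \tag{23}$$
The pencil $b-\lambda aJ$ never vanishes, and it has rank two except at finitely many $\lambda$. Hence the variety
$$\{(\lambda,[z])\in\mathbb C\times\mathbb{CP}^{m-2}:\ (b-\lambda aJ)z=0\}$$
has dimension at most $m-3$. At each of its points, $(\Gamma-\lambda J)z=0$ imposes $m-2$ independent affine conditions on the complexification of $\mathcal X$. The matrices violating (23) thus lie in a proper algebraic subset. Its real points are nowhere dense in $\mathcal X$.

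Choose $\Gamma\in\mathcal X$ satisfying both (23) and $\det(J^\top\Gamma)>0$. By the Hautus test, the pair $(\iota,[0\ \ \Gamma])$ is observable. Pole placement gives a column $q$ such that all eigenvalues of $A:=[q\ \ \Gamma]$ equal one. Then $A\in\mathcal U$ and $aAJ=b$.

(ii) It suffices to find $\Gamma_0$ with $-\Gamma_0$ Hurwitz and $(a_2J)\Gamma_0=b_2$, and to take $A=\operatorname{diag}(1,\Gamma_0)$. If $b_2=\lambda a_2J$ with $\lambda>0$, take $\Gamma_0=\lambda I$. Otherwise $a_2J$ and $b_2$ are independent. Let $\Gamma_0$ map $a_2J\mapsto b_2$ and $b_2\mapsto2b_2-a_2J$, and let it be the identity on a complement. All its eigenvalues equal one. ∎

### B. Proof of Lemma 1

Suppose first that $\operatorname{rank}NJ=2$ and $\lambda\notin\mathbb R$. Set $p=(1,i)$ and $b^n:=\operatorname{col}(\operatorname{Re}pF_n,\operatorname{Im}pF_n)$. Then $pb^n=pF_n$, and
$$b^n\to b=\begin{pmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{pmatrix}NJ.$$
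Lemma 5(i) applies to $(N,b)$, and (22) gives the result.

In the remaining cases, we can assume that the first row of $\lambda NJ$ is real. This is clear if $\lambda$ is real. If $\operatorname{rank}NJ=1$, multiply $N_n$ and $F_n$ on the left by a fixed orthogonal matrix so that the first row of $N$ is $\iota$.

Let $f_j^n\to f_j$ be the rows of $F_n$. Along a subsequence, write $\operatorname{Im}f_1^n=\rho_n\nu_n$, where $\rho_n\to0$ and $\nu_n\to\nu$ are real unit rows. For a fixed real $\delta\ne0$, put $\tau_n:=\rho_n/\delta$ and
$$b_1^n:=\operatorname{Re}f_1^n-\tau_n\operatorname{Im}f_2^n,\qquad b_2^n:=\operatorname{Re}f_2^n+\delta\nu_n.$$
Then
$$(1,i\tau_n)(b^n-F_n)=0,\qquad b^n\to b=\operatorname{col}(f_1,\ \operatorname{Re}f_2+\delta\nu).$$
By (22), it remains to choose $\delta$ so that $(N,b)$ is completable.

If $\operatorname{rank}NJ=2$ and $\lambda$ is real, take $\delta$ small. The rank and determinant conditions of Lemma 5(i) hold by continuity. Moreover, $b$ is not a multiple of $NJ$: the first row forces the factor to be $\lambda$, and the second row excludes it.

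If $\operatorname{rank}NJ=1$, then $b_1=0$. A line is not contained in a ray, even after removing one point. Hence some $\delta\ne0$ satisfies Lemma 5(ii). ∎

### C. Proofs of Lemmas 2 and 3

We use two elementary facts.

**(F1)** Let $L_1,L_2$ be real-linear maps with $\operatorname{rank}L_2\ge2$. If $L_1z$ and $L_2z$ are linearly dependent for every $z$, then $L_1=\mu L_2$ for a real constant $\mu$. To see this, compare the proportionality factors at $z$, $z'$ and $z+z'$ when $L_2z$ and $L_2z'$ are independent.

**(F2)** The graph of a linear map has an orthonormal basis $(\alpha_j\cos t_j,\ \beta_j\sin t_j)$ formed from its singular vectors, with $\tan t_j=\sigma_j$. For a sequence of graphs of equal dimension, pass to a subsequence along which these data converge. Let $V$ be the limit subspace, and let $t_j$ now denote the limit angles. The first projection of $V$ has rank $\#\{j:t_j<\pi/2\}$, and the second has rank $\#\{j:t_j>0\}$. If the first projection is injective, the maps converge and $V$ is the graph of their limit.

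*Proof of Lemma 2.* Let $V$ be a limit of the real planes $V_n:=\{(pN_n,pF_n):p\in\mathbb R^{1\times2}\}$, and write its elements as $(a,b)$. By (F2), the second projection has rank two and the first is nonzero.

If $a$ and $b$ are dependent throughout $V$, then $a=\mu b$ with $\mu\ne0$, by (F1). Thus $F_n\to N/\mu$, by (F2).

Otherwise, choose $(a,b)\in V$ with $a,b$ independent and $b\notin\mathbb R\iota$. We construct $B$ with $bB=a$, with all eigenvalues equal to one, and with $B_{11}>0$.

- If $\iota\notin\operatorname{span}(a,b)$, set $aB=2a-b$. Let $B$ be the identity on a complement of $\operatorname{span}(a,b)$ containing $\iota$.
- If $\iota=\rho a+\rho'b$, then $\rho\ne0$. Choose a row $z\notin\operatorname{span}(a,b)$ with $z\iota^\top\ne0$. Set $aB=2a-b+tz$, and let $B$ be the identity on a complement containing $z$. The eigenvalues equal one for every $t$. The entry $B_{11}$ is affine in $t$ with slope $\rho z\iota^\top\ne0$, so it can be made positive.

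Then $A:=B^{-1}\in\mathcal U$ and $aA=b$. Choose $(a^n,b^n)\in V_n$ converging to $(a,b)$. The matrices $A_n:=A+(a^n)^+(b^n-a^nA)$ converge to $A$ and satisfy $a^nA_n=b^n$. This gives the required loss of rank. ∎

*Proof of Lemma 3.* Suppose that $(\Pi_n,F_n)$ is a counterexample for $\mathcal S_n$. Along a subsequence, $\Pi_n\to\Pi$, and the complex graphs
$$V_n:=\{(\alpha,\alpha F_n):\alpha=\alpha\Pi_n\}$$
converge to a subspace $V$. By (F2), both projections of $V$ have complex rank at least two.

Consider the following conditions on $(\alpha,\beta)\in V$:

1. $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ are independent.
2. $\operatorname{Re}\beta$ and $\operatorname{Im}\beta$ are independent.
3. $\alpha J$ and $\beta$ are independent over $\mathbb R$.

Each condition fails on a real algebraic subset of $V$. The first two subsets are proper. Indeed, every complex space of rows of dimension at least two contains $z\ne0$ with $zz^\top=0$. The real and imaginary parts of such a row are orthogonal and have equal length.

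If the third subset is also proper, choose $(\alpha,\beta)$ satisfying all three conditions. Since $m\ge4$, Lemma 5(i) applies to
$$a=\operatorname{col}(\operatorname{Re}\alpha,\operatorname{Im}\alpha),\qquad b=\operatorname{col}(\operatorname{Re}\beta,\operatorname{Im}\beta).$$
Approximating $(\alpha,\beta)$ in $V_n$ and using (22) contradicts the choice of $(\Pi_n,F_n)$.

Otherwise, (F1) gives $\alpha J=\mu\beta$ on $V$ for a real $\mu$. We have $\mu\ne0$, because the first projection has rank at least two and the left kernel of $J$ has dimension one. By (F2), $F_n\to\Pi J/\mu$.

Choose real matrices $N_n=N_n\Pi_n$ with two orthonormal rows, converging to $N$ along a subsequence. Then $N_nF_n\to NJ/\mu$, and Lemma 1 again gives a contradiction. ∎

### D. Proof of Lemma 4

Write the exosystem in real coordinates and complexify it. Since it is polynomial and $W$ is compact, there is $r_0>0$ such that all solutions starting in $W$ extend holomorphically to a neighborhood of the disc $|t|\le r_0$. They are uniformly bounded on that disc. Cauchy's estimates and the invariance of $W$ give the bound on $c_w^{(j)}$.

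Collect the rows $b_j,b_j'$ in a vector $b$. By homogeneity, assume $|b|\le1$. Regard $b$ as a constant state, adjoined to two copies of the exosystem. Then $\gamma^{(j)}(t)$ is the value along the trajectory of a polynomial $\gamma_j(b,w,w')$, and $\gamma_{j+1}$ is the Lie derivative of $\gamma_j$.

By Hilbert's basis theorem, the ideals generated by $\gamma_0,\dots,\gamma_j$ stabilize. Hence there are $d\ge2$ and polynomials $q_j$ such that
$$\gamma_d=\sum_{j<d}q_j\gamma_j.$$
Thus $\mathbf j\gamma$ solves a homogeneous linear differential equation. Its coefficients are uniformly bounded on every disc of radius $r_0$ with real center. Gronwall's inequality, applied along the real axis and then along radii, gives
$$|\gamma(t+\tau)|\le C\exp(C|t|)\,|\mathbf j\gamma(0)|,\qquad t\in\mathbb R,\quad|\tau|\le r_0.$$
Cauchy's estimates now give (15). ∎
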